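\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cnn}{\mathrm{cnn}}
\newcommand{\lcn}{\mathrm{lcn}}
\newcommand{\htheta}{\hat{\theta}}

\title{Tight Sample Complexity of Learning Sparse Functions\\ with Deep Convolutional Networks}
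\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Wu proved that a norm-regularized convolutional network (CNN), with depth $\log_2 d$ and a constant number of channels, learns sparse functions of $d$ variables from $\widetilde{\cO}(\log^2 d)$ samples. The information-theoretic lower bound is $\Omega(\log d)$. We show that the square cannot be removed. Once the number of channels exceeds an absolute constant, their estimator needs $\Theta(\log^2 d)$ samples for almost every placement of $k\geq 2$ relevant coordinates, without label noise and however it is tuned. Using one filter for all the middle layers restores the optimal rate $\cO(\log d)$. We also determine what happens without weight sharing. Up to logarithmic factors, locally-connected networks (LCNs) need $\exp(\sqrt{2\ln k\,\ln d})$ samples. For the parity of $d^{\alpha}$ equally spaced coordinates they need $d^{\sqrt{\alpha(2-\alpha)}}$, while CNNs still need only $\cO(\log^2 d)$. These lower bounds are out of reach of symmetry arguments. We prove them by comparing the norm needed to route distant coordinates to the output with the norm needed to memorize the training set.
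\end{abstract}

\section{Introduction}

A central question about convolutional neural networks (CNNs) is how many samples their architecture saves. Sparse functions are a natural test. They depend on only $k$ of the $d$ input coordinates, so $\Theta(\log d)$ samples identify them for fixed $k$. But the relevant coordinates may be far apart, and a network with small filters must carry them through many layers before it can combine them.

Wang and Wu \cite{ww} studied this test for CNNs with filter size two, stride two and depth $\log_2 d$. They proved that a norm-regularized estimator with $2k$ channels learns $k$-sparse functions from $\widetilde{\cO}(\log^2 d)$ samples \cite[Theorem 4.6]{ww}. One factor of $\log d$ counts the parameters, and the other is the logarithm of a Lipschitz constant in a covering argument. It was not known whether the second factor belongs to the estimator or only to the proof. They also credit weight sharing for the efficiency of coordinate selection, but give no bound for sparse functions without it.

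The lower bounds that separate CNNs from locally-connected networks (LCNs) and fully-connected networks (FCNs) in \cite{lza,ww,lahoti} use symmetry: an equivariant algorithm has to learn the whole orbit of the target. This method cannot answer either question. Under the local permutation group of \cite{ww}, the orbit of a $k$-sparse function has at most $2^k$ elements. Under all permutations it has at most $d^k$, so it can still be learned from $\cO(k\log d)$ samples.

\subsection{Our Results}

We keep the estimator of \cite{ww} and a constant number of channels, and we prove nearly matching upper and lower bounds for each architecture. Fix a Boolean function of $k\geq2$ variables and a large enough constant number of channels. For uniform Boolean inputs and almost every set of $k$ relevant coordinates, the sample complexities are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
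\begin{tabular}{l|c|c}
Model & Necessary & Sufficient\\ \hline
CNN with tied layers & $\Omega(\log d)$ & $\cO(\log d)$\\
CNN & $\Omega(\log^2 d)$ & $\cO(\log^2 d)$\\
LCN & $\Omega\big(e^{\sqrt{2\ln k\ln d}}/\log d\big)$ & $\cO\big(e^{\sqrt{2\ln k\ln d}}\log^2 d\big)$\\
FCN & $\Omega(d)$ & $\cO(d\log d)$
\end{tabular}
\end{center}
The first lower bound is the usual counting bound over all placements. The other three hold for each individual target.

{\bf The $\log^2 d$ bound cannot be improved.} With $2k$ channels and $k$ above an absolute constant, the estimator of \cite{ww} needs $(k\log d)^2$ samples, up to powers of $\log k$. This is the square of the number of bits needed to name the relevant coordinates. Replacing the regularizer by weight decay or by an $\ell_1$ penalty does not help. Sharing one filter across depth does, and gives the optimal dependence on $d$.

{\bf The value of weight sharing and locality for sparse functions.}
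\begin{itemize}
\item \underline{CNNs vs.\ LCNs}. LCNs need more than any power of $\log d$ samples. The rate is $2^{\sqrt{2\sH}}$ up to logarithmic factors, where $\sH$ is an entropy of the set of relevant coordinates. For the parity of $k=d^\alpha$ equally spaced coordinates this is $d^{\sqrt{\alpha(2-\alpha)}}$. For $0<\alpha<1$ it exceeds the limit $k\log d$ of permutation symmetry by a power of $d$.
\item \underline{LCNs vs.\ FCNs}. For fixed $k$, LCNs need only $d^{o(1)}$ samples, while FCNs need $\Omega(d)$. Both parameter counting and the usual Frobenius-norm bounds give at best $d^{1-o(1)}$ for LCNs.
\end{itemize}

\paragraph*{Technical contribution.} We show that a network which responds to all relevant coordinates has a large product of layer norms, and we measure this cost by an entropy. We then find how many labels a narrow network can memorize at a smaller cost. The two architectures spend the budget differently. A CNN spends it on depth, through a cascade of hash tables. An LCN spends it on area, through a subtree with one detector per sample. A pruning argument shows that an LCN can do essentially no better.

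\paragraph*{Related work.} Appendix \ref{app:related} discusses earlier results and the sources of the techniques we use.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\sigma(t)=\max(t,0)$ and $\pi_A(t)=\max(\min(t,A),-A)$. The Shannon entropy $H$ is in bits. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The channel numbers and the accuracy $\epsilon$ are fixed, and so is $k$ unless we say otherwise. The dimension $d$ is large compared with the fixed quantities, and constants in $\cO(\cdot)$ and $\Omega(\cdot)$ may depend on them. The constant in $\lesssim$ depends at most on $\epsilon$.

\section{Preliminaries}

Let the input dimension be $d=2^L$ (it is called $4d$ in \cite{ww}), and let $P$ be uniform on $\{0,1\}^d$. The target is $h^*(\bx)=g(\bx_\cI)$, where $\cI=\{i_1,\dots,i_k\}\subset[d]$ and $g:\{0,1\}^k\to\{0,1\}$ depends on all its arguments. Its smallest influence is
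\[
\iota=\min_{i\in\cI}\PP\{h^*(\bx)\neq h^*(\bx^{\oplus i})\}\geq 2^{1-k},
\]
where $\bx^{\oplus i}$ is $\bx$ with coordinate $i$ flipped. For parity, $\iota=1$. We observe independent $\bx_1,\dots,\bx_n\sim P$ and the labels $y_j=h^*(\bx_j)$. This is a noiseless special case of the setting of \cite[Theorem 4.6]{ww}.

\subsection{Network Architectures}

All models have $L$ ReLU layers. Layers $1,\dots,L-1$ have $C$ channels and layer $L$ has $m$ channels. The choice in \cite[Section 4]{ww} is $C=2k$.

\paragraph*{LCNs.} Layer $l$ has $D_l=d/2^l$ nodes. Starting from $\bz^{(0)}_p=x_p$, set
\[
\bz^{(l)}_p=\sigma\Big(W^{(l)}_{2p-1}\bz^{(l-1)}_{2p-1}+W^{(l)}_{2p}\bz^{(l-1)}_{2p}+\bb^{(l)}_p\Big),\quad p\in[D_l],
\qquad h_\theta(\bx)=W_o\bz^{(L)}_1 .
\]
We call the matrices $W^{(l)}_e$ the \emph{taps} of layer $l$.

\paragraph*{CNNs.} Here $W^{(l)}_e$ depends only on $e \bmod 2$, and $\bb^{(l)}_p$ does not depend on $p$. Each layer thus has two taps. A \emph{tied CNN} is a CNN whose layers $2,\dots,L-1$ all have the same two taps and no bias.

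\paragraph*{FCNs.} The layers are dense, with widths $C,\dots,C,m$.

\paragraph*{Regularizer.} Let $W^{(l)}$ and $\bb^{(l)}$ collect the free weights and biases of layer $l$. The norm of \cite{ww} is
\[
\|\theta\|_\cP=\sum_{l=1}^{L+1}\nu_l,\qquad \nu_l=\|W^{(l)}\|_F+\alpha_l\|\bb^{(l)}\|_F\ \ (l\leq L),\qquad \nu_{L+1}=\|W_o\|_2,
\]
with $\alpha_l=\sqrt{D_l}$ for CNNs and $\alpha_l=1$ for LCNs. We also take $\alpha_l=1$ for FCNs. The estimator is any
\begin{equation}\label{eq:est}
\htheta\in\operatorname*{argmin}_\theta\ \frac1{2n}\sum_{j=1}^n\min\big\{(\pi_A(h_\theta(\bx_j))-y_j)^2,B^2\big\}+\lambda\|\theta\|_\cP ,
\end{equation}
and its error is $\cE(\htheta)=\|\pi_A\circ h_{\htheta}-h^*\|^2_{L^2(P)}$.

\begin{definition}
A model \emph{fails with $n$ samples} if, with probability at least $0.9$, every minimizer of \eqref{eq:est} for every $A,B,\lambda>0$ has $\cE(\htheta)\geq\iota/16$. It \emph{learns with $N$ samples} if the following holds for $A=1$, $B=2$, all $n\geq N$ and all small enough $\lambda>0$: with probability at least $0.9$, every minimizer has $\cE(\htheta)\leq\epsilon$.
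\end{definition}

In particular, our lower bounds allow the hyperparameters to be chosen after seeing the test error.

\section{The Cost of Long-Range Dependence}\label{sec:cost}

It is convenient to measure norms multiplicatively. Define
\[
\gamma(\theta)=\prod_{l=1}^{L+1}\nu_l,\qquad \Gamma(\theta)=\Big(\frac{\|\theta\|_\cP}{L+1}\Big)^{L+1},
\]
so that $\gamma(\theta)\leq\Gamma(\theta)$ by the AM--GM inequality. Coordinate $i$ reaches the output along a single path. In layer $l$ this path uses the tap $e_l(i)=\lceil i/2^{l-1}\rceil$ in an LCN, and the tap $e_l(i)=\lceil i/2^{l-1}\rceil \bmod 2$ in a CNN.

\begin{definition}[Routing entropy]
For a distribution $\mu$ on $[d]$, let $\mu_l$ be the law of $e_l(i)$ when $i\sim\mu$, and let $\sH(\mu)=\sum_{l=1}^LH(\mu_l)$. The \emph{routing entropy} $\sH$ of $\cI$ is the maximum of $\sH(\mu)$ over all $\mu$ supported in $\cI$. We write $\sH_\cnn$ or $\sH_\lcn$ to indicate the architecture.
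\end{definition}

Always $\sH_\cnn\leq L$ and $\sH_\lcn\leq\min\{L\log_2k,\,L(L+1)/2\}$. For $\cI=\{1,d\}$ both entropies equal $L$.

The \emph{address} of $i$ is the $L$-digit binary expansion of $i-1$. Call $\cI$ \emph{spread} if two of its addresses differ in at least $L/3$ digits and no two agree in all of their $\lceil\sqrt L\rceil$ leading digits. For fixed $k\geq2$, a $1-o(1)$ fraction of all $k$-sets are spread. Taking $\mu$ uniform on the distant pair, or on all of $\cI$, shows that a spread set has
\begin{equation}\label{eq:spread}
\sH_\cnn\geq L/3,\qquad (L-\sqrt L)\log_2k\leq\sH_\lcn\leq L\log_2k .
\end{equation}

\begin{lemma}[Routing cost]\label{lem:route}
For a CNN or an LCN, let $\Lambda_i=\|W_o\|_2\prod_{l=1}^L\|W^{(l)}_{e_l(i)}\|_F$. Flipping $x_i$ changes $h_\theta(\bx)$ by at most $\Lambda_i$. Moreover, for every distribution $\mu$ on $[d]$,
\[
\min_{i:\,\mu(i)>0}\Lambda_i^2\leq\gamma(\theta)^2\,2^{-\sH(\mu)} .
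\]
\end{lemma}
\begin{proof}
Only the nodes on the path from $i$ to the output change, and $\sigma$ is $1$-Lipschitz. This gives the first claim. For the second we may assume that $\Lambda_i>0$ on the support of $\mu$. By Jensen's inequality,
\[
\EE_{e\sim\mu_l}\log_2\|W^{(l)}_e\|_F^2+H(\mu_l)=\EE_{e\sim\mu_l}\log_2\frac{\|W^{(l)}_e\|_F^2}{\mu_l(e)}\leq\log_2\|W^{(l)}\|_F^2 .
\]
Summing over $l$ gives $\EE_{i\sim\mu}\log_2\Lambda_i^2\leq\log_2\gamma(\theta)^2-\sH(\mu)$.
\end{proof}

All our lower bounds for \eqref{eq:est} come from the following consequence. For FCNs we set $\sH=0$.

\begin{proposition}[Cheap interpolation forces failure]\label{prop:fail}
Consider CNNs, LCNs or FCNs. Suppose that some $\theta_0$ with no bias outside the first layer satisfies $h_{\theta_0}(\bx_j)=y_j$ for all $j$ and $\gamma(\theta_0)^2\leq2^{\sH-2}$. Then every minimizer of \eqref{eq:est}, for every $A,B,\lambda>0$, has $\cE(\htheta)\geq\iota/16$.
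\end{proposition}
\begin{proof}
Multiply the layers of $\theta_0$ by positive numbers with product one so that all $\nu_l$ become equal. (If some $\nu_l=0$, then $h_{\theta_0}=0$ and we replace $\theta_0$ by $0$.) By homogeneity the function is unchanged, and now $\Gamma(\theta_0)=\gamma(\theta_0)$. We call this step \emph{balancing}.

The value $\pi_A(y_j)$ minimizes the $j$-th loss term over $[-A,A]$, so $\theta_0$ minimizes the empirical loss. Hence $\|\htheta\|_\cP\leq\|\theta_0\|_\cP$, and so $\gamma(\htheta)\leq\Gamma(\htheta)\leq\gamma(\theta_0)$. By Lemma \ref{lem:route} there is an $i\in\cI$ whose flip changes $\pi_A\circ h_{\htheta}$ by at most $1/2$. For an FCN this holds because $h_{\htheta}$ is $\gamma(\htheta)$-Lipschitz.

Whenever $h^*(\bx)\neq h^*(\bx^{\oplus i})$, the residuals at $\bx$ and $\bx^{\oplus i}$ therefore differ by at least $1/2$. Their mean square is at least $1/16$, and such pairs have total probability at least $\iota$.
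\end{proof}

\section{Learning Sparse Functions with CNNs}\label{sec:cnn}

\begin{theorem}[Lower bound for CNNs]\label{thm:cnnlow}
There are absolute constants $c,C_0>0$ with the following property. Let $C\geq C_0$ and $m\geq1$, and suppose that $\sH_\cnn$ is large enough in terms of $C$. Then the CNN fails with $n$ samples whenever
\[
n\leq c\,\Big(\frac{C\,\sH_\cnn}{\log C}\Big)^2 .
\]
\end{theorem}

\paragraph*{Proof idea.} A layer that copies one number has norm $1$. A network can therefore use $T\asymp\sH_\cnn/\log C$ layers for an arbitrary computation, copy the result to the output, and remain cheaper than any network that approximates $h^*$. These layers have about $C^2T$ weights, and they can read about $T$ digits from each one. So they implement a table with $(CT)^2$ entries. The irrelevant coordinates serve as hash values that assign the samples to entries. Collisions are passed on to tables of geometrically decreasing size, which avoids any loss of $\log n$. The proof is in Appendix \ref{app:cnnlow}.

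\begin{remark}[Other regularizers]\label{rem:reg}
The theorem also holds for the penalty $\sum_l\|W^{(l)}\|_p^q$ with $1\leq p\leq2$ and $q>0$, plus any nonnegative bias penalty that vanishes at zero. Here the norms are entrywise and $W_o$ counts as a layer. This covers weight decay and the $\ell_1$ penalty. Binary label noise does not affect the theorem either, since the construction fits arbitrary binary labels.
\end{remark}

In the noiseless case, the covering argument of \cite{ww} gives a matching upper bound with no $\log\log d$ factors. We verify this in Appendix \ref{app:cnnup}.

\begin{proposition}[Upper bound for CNNs]\label{prop:cnnup}
If $C\geq k$ and $m\geq2^k$, the CNN learns with $N\lesssim C^2\log(2k)\log^2d$ samples.
\end{proposition}

By \eqref{eq:spread}, the sample complexity is thus $\Theta(\log^2d)$ for every spread $\cI$. For $C=2k\geq C_0$ it is $(k\log d)^2$ up to powers of $\log k$.

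\paragraph*{Removing the square.} The memorizing network needs fresh weights in every layer. The selection network of \cite[Lemma 4.2]{ww} also uses fresh weights, one address digit per layer. But an address can instead be stored in a channel and decoded along the way.

\begin{theorem}[Tied CNNs are optimal in $d$]\label{thm:tied}
If $C\geq5k+1$ and $m\geq2^k$, the tied CNN learns with $\cO(\log d)$ samples for every $\cI$. Conversely, suppose that an algorithm reaches error $\iota/16$ with probability $0.9$ for every $\cI$. Then it uses at least $\log_2\binom dk-1$ samples.
\end{theorem}

The proof is in Appendix \ref{app:cnnup}. The number of parameters of this network does not depend on $d$.

\section{The Value of Weight Sharing and Locality}\label{sec:lcn}

\subsection{CNNs vs.\ LCNs}

For LCNs, the routing entropy determines the sample complexity of every sparse target up to logarithmic factors.

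\begin{theorem}[Upper bound for LCNs]\label{thm:lcnup}
If $m\geq2^k$, the LCN learns with $\cO\big(2^{\sqrt{2\sH_\lcn}}\log^2d\big)$ samples.
\end{theorem}

\begin{theorem}[Lower bound for LCNs]\label{thm:lcnlow}
Let $C\geq2$, $m\geq1$ and $\sH_\lcn\geq200$. Here $k$ may grow with $d$. The LCN fails with $n$ samples whenever
\[
n\leq\frac{2^{\sqrt{2\sH_\lcn}}}{1024\,\sH_\lcn}.
\]
\end{theorem}

\paragraph*{Proof idea.} Every set of $2^r$ coordinates has routing entropy at least $r(r+1)/2$, with equality for a dyadic block. The norm that routes $\cI$ can therefore route a block of about $2^{\sqrt{2\sH_\lcn}}$ coordinates, but no larger set. On such a block an LCN memorizes one label per $\cO(r)$ coordinates, which gives the lower bound. Conversely, every LCN of this norm is uniformly close to one that reads only that many coordinates. We count the parameters of the pruned network. The proofs are in Appendices \ref{app:lcnup} and \ref{app:lcnlow}.

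\medskip
For spread sets, \eqref{eq:spread} gives $2^{\sqrt{2\sH_\lcn}}=\Theta\big(e^{\sqrt{2\ln k\ln d}}\big)$. So weight sharing is necessary for this estimator to learn long-range sparse functions from polylogarithmically many samples. It is not necessary at short range: $\cI=\{1,2\}$ has $\sH_\lcn=1$.

When $k$ grows with $d$, the same formula gives polynomial rates.

\begin{corollary}[Equally spaced parities]\label{cor:parity}
Let $C,m\geq2$, let $k\in[2,d]$ be any power of two, and let $h^*$ be the parity of the coordinates $1+jd/k$ for $0\leq j<k$. Put
\[
N_k=\exp\sqrt{\ln k\cdot\ln(d^2/k)} .
\]
The CNN learns with $\cO(\log^2d)$ samples. The LCN learns with $\cO(N_k\log^3d)$ samples, and fails for all $n\leq cN_k/\log^2d$. The constants do not depend on $k$.
\end{corollary}

The proof is in Appendix \ref{app:rest}. For $k=d^\alpha$ we have $N_k=d^{\sqrt{\alpha(2-\alpha)}}$, so the exponent traces a quarter circle. At $\alpha=1$ it agrees with the linear rate that \cite{ww} obtains for a dense target. At $\alpha=1/2$ the LCN needs about $d^{0.866}$ samples, although the orbit of the target can be learned from about $d^{1/2}$.

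\subsection{LCNs vs.\ FCNs}

\begin{proposition}[FCNs]\label{prop:fcn}
The FCN fails for all $n\leq cd$, where $c>0$ is an absolute constant. If $m\geq2^k$, it learns with $\cO(d\log d)$ samples.
\end{proposition}

This is the behavior expected from rotation invariance \cite{ng}, and we include a short proof in Appendix \ref{app:rest}. Together with Theorem \ref{thm:lcnup}, it shows that locality alone reduces the sample complexity from $\widetilde\Theta(d)$ to $d^{o(1)}$. Both models have $\Theta(d)$ parameters, and the target need not be local.

\section{Conclusion}

The $\log^2 d$ rate of Wang and Wu is the true sample complexity of their estimator on typical sparse targets. Sharing weights across depth lowers it to $\log d$, and removing weight sharing raises it to $\exp(\Theta(\sqrt{\log d}))$.

Like the upper bounds of \cite{ww}, our results concern global minimizers, and they make no claim about gradient descent. The constants are not optimized. The CNN lower bound needs $C\geq C_0$, so it leaves open the case of very few channels. For fixed $k$, the two LCN bounds differ by a factor of $\cO(\log^3d)$.

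\appendix

\section{Related Works}\label{app:related}

\paragraph*{Separations between architectures.} Lower bounds from equivariance go back to \cite{ng}, and were developed for CNNs in \cite{lza,ww,lahoti}. They apply to gradient methods, which ours do not, but they cannot exceed the sample complexity of the orbit. More recently, \cite{mori} compared convolutional and locally-connected students under online SGD, and \cite{liang} studied networks with shared and unshared filters below the edge of stability. We know of no earlier lower bound above $\log d$ for the estimator of \cite{ww} on sparse targets.

\paragraph*{Norm-based learning.} Bounding the norm of an estimator by that of a cheap interpolant is the strategy of \cite{park}, which separates depths two and three at infinite width. Balancing appears in \cite{nts}. The costs of linear networks with general connectivity are studied in \cite{dai}. The observation that a deep network pays in every layer for each dimension it carries is central to \cite{jacot}, and Lemma \ref{lem:route} is a spatial counterpart of it.

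Our covering argument follows \cite{ls,ww}. Applied directly to LCNs, it gives $\widetilde{\cO}(d)$ samples. The bounds of \cite{nts,grs} scale with the squared product of Frobenius norms, which by Lemma \ref{lem:route} is at least $d^{1-o(1)}$ for spread targets. Theorem \ref{thm:lcnup} improves on both by using the norm to prune before counting parameters.

\paragraph*{Memorization.} Bit extraction is due to \cite{bmm,bhlm}, and the encoding of a stack in a Cantor set to \cite{ss}. Tables whose size is quadratic in both width and depth appear in \cite{lsyz}. The work \cite{vys} memorizes $n$ separated points with $\widetilde{\cO}(\sqrt n)$ parameters. We need small layer norms, no biases and no logarithmic loss. To obtain them we combine these ideas with multilevel hashing \cite{bk,mssz}.

\section{Technical Background}

A \emph{cover} of a function class is a finite set that approximates each member within $\eta=\epsilon/32$, uniformly on $\{0,1\}^d$.

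\begin{lemma}\label{lem:gen}
Suppose that $h^*=h_{\theta^*}$ on $\{0,1\}^d$, and that $\{h_\theta:\Gamma(\theta)\leq\Gamma(\theta^*)\}$ has a cover of size $\mathcal N$. Then the model learns with $N\lesssim1+\log\mathcal N$ samples.
\end{lemma}
\begin{proof}
Let $\lambda\leq\epsilon/(4\|\theta^*\|_\cP)$. For $A=1$ and $B=2$ the truncation of the loss is inactive. Comparing objectives shows that $\Gamma(\htheta)\leq\Gamma(\theta^*)$, and that the empirical squared error of $\htheta$ is at most $\epsilon/2$.

The squared error lies in $[0,4]$ and is $4$-Lipschitz in the prediction. By Hoeffding's inequality and a union bound, with probability at least $0.9$ its empirical and population means differ by at most $\epsilon/4$ on the cover. They then differ by at most $\epsilon/4+8\eta=\epsilon/2$ on the class.
\end{proof}

Each model can be unrolled as
\begin{equation}\label{eq:unroll}
\bx\mapsto K_{L+1}\,\sigma\big(K_L\cdots\sigma(K_1\bx+\mathbf c_1)\cdots+\mathbf c_L\big),
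\end{equation}
with $\|K_l\|+\|\mathbf c_l\|_2\leq\nu_l$ for $l\leq L$ and $\|K_{L+1}\|=\nu_{L+1}$. For CNNs this holds because $K_l$ is block diagonal.

\begin{lemma}\label{lem:cover}
Let $G\geq1$ and $M=d^2G$. Consider a family of networks \eqref{eq:unroll} with fixed layer sizes at most $M$, in which each entry is identically zero or is one of $p$ parameters. Suppose that all members satisfy $\sum_l\|K_l\|\leq(L+1)G^{1/(L+1)}$ and $\|\mathbf c_l\|_2\leq M^4$. Then the family has a cover with $\log\mathcal N\lesssim p\,(L+\log G)$.
\end{lemma}
\begin{proof}
For any two members, the AM--GM inequality gives
\[
\prod_l(1+\|K_l\|+\|K_l'\|)\leq3^{L+1}G\leq M .
\]
In a network assembled from layers of the two members, every run of consecutive layers is therefore $M$-Lipschitz, and all hidden states have norm at most $M(\sqrt d+LM^4)\leq M^7$.

Suppose the parameters of the two members differ by at most $\delta$. Exchanging one layer changes the output by at most $M\cdot\delta M(M^7+1)$. Exchanging all $L+1$ layers changes it by at most $\delta M^{10}$. All parameters lie in $[-M^4,M^4]$. Split this box into cubes of side at most $\eta M^{-10}$, and keep one member from each occupied cube.
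\end{proof}

\paragraph*{The last layer.} The integer $\zeta(\bx)=\sum_{j=1}^k2^{j-1}x_{i_j}$ determines $h^*(\bx)$. The functions $\sigma(\zeta-t)$ for $t=-1,\dots,2^k-2$ form a triangular basis on $\{0,\dots,2^k-1\}$. Suppose that $m\geq2^k$ and that $\zeta$ is a linear function of layer $L-1$ with $\cO(1)$ coefficients. Then $h^*$ is represented exactly, with $\nu_L+\nu_{L+1}=\cO(1)$.

\section{CNNs: Proofs of Section \ref{sec:cnn}}

For a finite bit string, write $\langle\beta_1,\beta_2,\dots\rangle=\sum_i2\cdot3^{-i}\beta_i\in[0,1)$. If $\rho$ is this number, then $3\rho\in[0,1)$ when $\beta_1=0$, and $3\rho\in[2,3)$ when $\beta_1=1$. Therefore
\begin{equation}\label{eq:pop}
\beta_1=\sigma(3\rho-1)-\sigma(3\rho-2),\qquad\langle\beta_2,\beta_3,\dots\rangle=3\rho-2\beta_1 .
\end{equation}
We call this \emph{popping} a bit from $\rho$.

\subsection{Proof of Theorem \ref{thm:cnnlow}}\label{app:cnnlow}

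In this subsection all implied constants are absolute. A \emph{program} acts on a vector of nonnegative registers, one of which holds the constant $1$. A \emph{step} replaces the vector $\bz$ by $\sigma(Q\bz)$, where the matrix $Q$ may depend on the step. Copying a register, forming $|a-b|=\sigma(a-b)+\sigma(b-a)$ and popping a bit each take $\cO(1)$ steps. A CNN runs a program along its leftmost nodes, one step per layer, by using $Q$ as the left tap and zero as the right tap. No biases are needed.

\begin{lemma}[Table lookup]\label{lem:table}
Let $\tau:[w]^2\times[T]^2\to\{0,1\}$. There is a program that computes $\tau(a,b,s,t)$ from registers holding $a,b,s,t$. It has $3w+\cO(1)$ registers, $\cO(T)$ steps, and coefficients of magnitude at most $\max(w,3)$.
\end{lemma}
\begin{proof}
First compute the indicators $E_{a'}=\sigma(1-|a-a'|)$ for $a'\in[w]$, and then $F_{b'}=\sigma(1-|b-b'|)$ for $b'\in[w]$. Define the constants
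\[
\omega_{a'b's'}=\langle\tau(a',b',s',1),\dots,\tau(a',b',s',T)\rangle .
\]
For $s'=1,\dots,T$ in turn, compute the $w$ numbers
\[
V_{b'}=\sigma\Big(\sum_{a'}\omega_{a'b's'}E_{a'}-(1-F_{b'})-|s-s'|\Big)
\]
and add their sum to a register $\omega$ that starts at zero. The constants lie in $[0,1)$, so $V_{b'}$ equals $\omega_{abs}$ if $(b',s')=(b,s)$ and vanishes otherwise. At the end, $\omega=\omega_{abs}$.

Next, for $t'=1,\dots,T$, pop a bit $\beta$ from $\omega$ and add $\sigma(\beta-|t-t'|)$ to the output. The result is $\tau(a,b,s,t)$. The loop indices $s'$ and $t'$ are kept in registers and incremented, so they never appear as coefficients.
\end{proof}

\begin{lemma}[Memorization]\label{lem:mem}
There are absolute constants $C_0,c_1\geq1$ with the following property. Let $C\geq C_0$, let $w$ be the largest power of two with $w\leq C/6$, and let $T>w$ be a power of two with $c_1T<L$. If $n\leq(wT)^2/500$, then with probability at least $0.9$, every labeling of $\bx_1,\dots,\bx_n$ by $\{0,1\}$ is computed by a CNN $\theta_0$ that has no biases and satisfies $\gamma(\theta_0)\leq C^{2c_1T}$.
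\end{lemma}
\begin{proof}
\underline{\emph{Step I: Collecting random bits.}} Let $q$ be the least power of two with $q\geq4\log_2^2T$. In the first $\log_2q$ layers, each node computes two quantities from the coordinates below it.

The first is their code $\langle\cdot\rangle$. It uses one channel, with filter $(2/3,2/9)$ in layer $1$ and $(1,3^{-2^{l-1}})$ in layer $l\geq2$. The second is their maximum. It is kept as a sum of two channels, using $\max(a,b)=a+\sigma(b-a)$.

Except with probability $n2^{-q}\leq1/500$, every sample has a nonzero coordinate among the first $q$. On each sample, the leftmost node then provides the constant $1$ and the number $\rho=\langle x_1,\dots,x_q\rangle$.

\underline{\emph{Step II: Assigning samples to cells.}} There are rounds $v=0,\dots,\log_2T-1$. Let $T_v=T/2^v$. In round $v$, the next $2\log_2(wT_v)$ bits of a sample specify its \emph{cell} in $[w]^2\times[T_v]^2$. All rounds together use at most $q$ bits. The cells are uniform and independent across samples and rounds.

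Initially all samples are unresolved. An unresolved sample becomes resolved in round $v$ if no other unresolved sample has the same cell. Let $n_v$ be the number of unresolved samples before round $v$. Given the earlier rounds, $\EE\, n_{v+1}\leq n_v^2/(wT_v)^2$. On the event $n_v\leq n16^{-v}$, Markov's inequality therefore gives
\[
\PP\big\{n_{v+1}>n16^{-v-1}\ \big|\ \text{earlier rounds}\big\}\leq\frac{16\,n}{(wT)^2}\,4^{-v}.
\]
These probabilities sum to at most $22/500$. If none of the bad events occurs, then at most $n/T^4<1$ samples remain after the last round, so all are resolved. The total failure probability is below $0.1$, and the events do not involve the labels.

\underline{\emph{Step III: The program.}} Define two tables for round $v$. The table $\tau_v$ equals $1$ exactly on the cells of the samples resolved in that round. The table $\tau_v'$ holds the labels of those samples in their cells, and is zero elsewhere.

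The program keeps two registers $Y$ and $Z$, initially zero. In round $v$ it pops bits from $\rho$ and assembles the four coordinates of the cell by doubling and adding. It evaluates both tables by Lemma \ref{lem:table}, and then updates
\[
(Y,Z)\leftarrow\big(Y+\sigma(\tau_v'-Z),\ Z+\sigma(\tau_v-Z)\big).
\]
On a training sample, both tables return $0$ until the round in which the sample is resolved. In that round $Y$ becomes its label and $Z$ becomes $1$. After that neither register changes.

\underline{\emph{Step IV: The norm.}} The program has $3w+\cO(1)\leq C$ registers. Including Step I, the number of layers used is
\[
\log_2q+\sum_v\cO(T_v+\log T)\leq c_1T .
\]
Each of these layers has Frobenius norm at most $C^2$. Each remaining layer, including $W_o$, copies $Y$ with a single unit weight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cnnlow}]
Let $T$ be the largest power of two with $4c_1T\log_2C\leq\sH_\cnn-2$. Since $\sH_\cnn\leq L$, we have $c_1T<L$. For large $\sH_\cnn$ we also have $T>w$ and $wT\geq c'C\,\sH_\cnn/\log C$, with $c'>0$ absolute. Lemma \ref{lem:mem} gives an interpolant with $\gamma(\theta_0)^2\leq2^{\sH_\cnn-2}$, and Proposition \ref{prop:fail} finishes the proof.
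\end{proof}

For Remark \ref{rem:reg}, use $T/2$ in place of $T$. Each active layer has entrywise $\ell_1$ norm at most $C^3$, so the product of the $\ell_p$ norms of $\theta_0$ is at most $C^{2c_1T}$. Balancing these norms and applying AM--GM gives the same bound for $\htheta$. Since $\|W\|_F\leq\|W\|_p$, it also bounds the product of the Frobenius norms of the weights of $\htheta$. This is all that the proof of Lemma \ref{lem:route} uses.

\subsection{Proofs of Proposition \ref{prop:cnnup} and Theorem \ref{thm:tied}}\label{app:cnnup}

Write $i_j-1=\sum_{l=1}^L\beta_{j,l}2^{l-1}$ with $\beta_{j,l}\in\{0,1\}$.

\begin{proof}[Proof of Proposition \ref{prop:cnnup}]
As in \cite[Lemma 4.2]{ww}, let channel $j$ use the filter $(1-\beta_{j,l},\beta_{j,l})$ in each layer $l<L$. Then $x_{i_j}$ appears in channel $j$ at one of the two nodes of layer $L-1$. Hence $h^*$ is represented with $\|\theta^*\|_\cP\leq L\sqrt k+\cO(1)$, so that $\log\Gamma(\theta^*)\lesssim L\log(2k)$. The CNN has $p\lesssim C^2L$ parameters. Apply Lemmas \ref{lem:cover} and \ref{lem:gen}.
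\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tied}]
At every node of layer $l\in[L-1]$ we keep the constant $1$ and, for each $j\in[k]$, five channels
\[
u_j,\quad u_j',\quad\rho_j=\langle\beta_{j,l+1},\dots,\beta_{j,L}\rangle,\quad\sigma(3\rho_j-1),\quad\sigma(3\rho_j-2).
\]
The sum $v_j=u_j+u_j'$ is the input coordinate at offset $\sum_{t\leq l}\beta_{j,t}2^{t-1}$ in the block below the node. Layer $1$ establishes this with its filter and biases.

Given the channels of layer $l$, equation \eqref{eq:pop} expresses both $\beta=\beta_{j,l+1}$ and the next value of $\rho_j$ as linear functions of the left child. The last three channels can thus be updated in one layer. For the first two, set
\[
u_j\leftarrow\sigma(v_j^{\rm left}-\beta),\qquad u_j'\leftarrow\sigma(v_j^{\rm right}-1+\beta).
\]
Their sum is $v_j^{\rm left}$ if $\beta=0$, and $v_j^{\rm right}$ if $\beta=1$. Thanks to the constant channel this rule needs no bias, and it does not depend on $l$. Layer $L$ can then form $\zeta$.

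Multiply layer $1$ by $2^{-(L-2)}$ and the shared filter by $2$. This preserves the function and makes $\nu_1=\cO(1)$. So $\|\theta^*\|_\cP=\cO(L)$ and $\log\Gamma(\theta^*)=\cO(L)$. A tied CNN has $p=\cO(1)$ parameters, and Lemmas \ref{lem:cover} and \ref{lem:gen} give the upper bound.

For the converse, let $i\in\cI\setminus\cI'$. The target for $\cI'$ does not depend on $x_i$, so the two targets have squared distance at least $\iota/2$. A predictor therefore has error at most $\iota/16$ for at most one of the $\binom dk$ targets. Given the inputs and its internal randomness, the algorithm has at most $2^n$ possible outputs. Hence $2^n\geq0.9\binom dk$.
\end{proof}

\section{LCNs and FCNs: Proofs of Section \ref{sec:lcn}}

Throughout this appendix, $\sH=\sH_\lcn$.

\subsection{Proof of Theorem \ref{thm:lcnup}}\label{app:lcnup}

\begin{proposition}[Pruning]\label{prop:prune}
For $G\geq1$, the class of LCNs with $\Gamma(\theta)\leq G$ has a cover with
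\[
\log\mathcal N=\cO\Big(2^{2\sqrt{\log_2G}}\,L\,(L+\log G)\Big).
\]
\end{proposition}
\begin{proof}
Sort the numbers $\Lambda_i$ as $\Lambda_{(1)}\geq\Lambda_{(2)}\geq\cdots$. For $r\leq L$, let $\mu$ be uniform on the first $2^r$ coordinates in this order. A tap of layer $l$ serves $2^{l-1}$ coordinates, so $H(\mu_l)\geq r-l+1$. Thus $\sH(\mu)\geq r(r+1)/2$, and Lemma \ref{lem:route} gives $\Lambda_{(2^r)}\leq G2^{-r(r+1)/4}$. For $r_0\geq3$ it follows that
\[
\sum_{i>2^{r_0}}\Lambda_{(i)}\leq G\sum_{r\geq r_0}2^{-r(r-3)/4}\leq2G\,2^{-(r_0-3)^2/4}.
\]
Take $r_0=3+\lceil2\sqrt{\log_2(4G/\eta)}\rceil$, and keep the first $R=\min(2^{r_0},d)=\cO(2^{2\sqrt{\log_2G}})$ coordinates. Setting all other coordinates to zero changes $h_\theta$ by at most $\eta/2$.

A node with no kept coordinate below it is now constant. Delete all such nodes, and add their contributions to the biases of their surviving parents. At most $RL$ nodes survive, so there are $\cO(RL)$ parameters. No weight matrix has grown in Frobenius norm. With $M=d^2G$, the old hidden states have norm at most $(\sqrt d+1)\prod_l(1+\nu_l)\leq M^2$. So the new biases have norm at most $M^4$.

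Apply Lemma \ref{lem:cover}, at accuracy $\eta/2$, to each of the at most $d^R$ choices of kept coordinates.
\end{proof}

It remains to show that the cost in Lemma \ref{lem:route} is attained.

\begin{lemma}\label{lem:rep}
If $m\geq2^k$, then $h^*$ is represented by an LCN with $\Gamma(\theta^*)=\cO(2^{\sH/2})$.
\end{lemma}
\begin{proof}
Let $\mu$ attain $\sH$, and let $i\in\cI$. The right derivative of $t\mapsto\sH((1-t)\mu+t\delta_i)$ at $0$ is
\[
\sum_{l=1}^L\log_2\frac1{\mu_l(e_l(i))}-\sH ,
\]
where $\log_2(1/0)=+\infty$. It cannot be positive. Hence $\varrho_i:=\prod_l\mu_l(e_l(i))^{1/2}\geq2^{-\sH/2}$.

Use one channel, and give tap $e$ of layer $l$ the weight $\mu_l(e)^{1/2}$. Each layer then has norm $1$. Next multiply the first-layer weight of $x_{i_j}$ by $2^{j-1}/\varrho_{i_j}$. All values are nonnegative, so the root receives $\zeta$, and $\nu_1\leq2^{k+\sH/2}$. Complete the last layer so that the network represents $h^*$.

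Balance layers $1,\dots,L-1$. Each now has norm at most $a=2^{(k+\sH/2)/(L-1)}$, and $1\leq a=\cO(1)$ because $\sH\leq L\log_2k$. Therefore
\[
\Gamma(\theta^*)\leq\Big(a+\frac{\cO(1)}{L+1}\Big)^{L+1}=\cO(a^{L+1})=\cO(2^{\sH/2}).\qedhere
\]
\end{proof}

For $G=\cO(2^{\sH/2})$ we have $2\sqrt{\log_2G}\leq\sqrt{2\sH}+\cO(1)$ and $\log G=\cO(L)$. Proposition \ref{prop:prune} and Lemma \ref{lem:gen} now prove Theorem \ref{thm:lcnup}. \qed

\subsection{Proof of Theorem \ref{thm:lcnlow}}\label{app:lcnlow}

Put $S=\sqrt{2\sH}$, so that $20\leq S<L+1$. Let $r=\lfloor S-2\log_2S\rfloor-8\geq3$, and let $q=2^u$ be the least power of two with $q\geq4r$. Then $4\leq u\leq\log_2S+3$, and
\[
n\leq\frac{2^S}{512\,S^2}\leq2^r,\qquad r+2u+2\leq S .
\]
In particular $r+u<L$.

\underline{\emph{Step I: One detector per sample.}} Assign to sample $j$ the block $B_j=\{(j-1)q+1,\dots,jq\}$. Except with probability $n^22^{-q}\leq2^{-2r}<0.1$, for every $j$ no other sample agrees with $\bx_j$ on $B_j$. On this event the function
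\[
h(\bx)=\sum_{j:\,y_j=1}\sigma\Big(1-\sum_{i\in B_j}|x_i-x_{j,i}|\Big)
\]
interpolates the data.

\underline{\emph{Step II: Computing $h$ with two channels.}} Each term $|x_i-x_{j,i}|$ is $x_i$ or $1-x_i$. Above a block with $y_j=1$, layer $1$ computes the number of mismatches in each pair, and also the constant $1$. Layers $2,\dots,u-1$ add the counts and copy the constant. Layer $u$ outputs the ReLU of the constant minus the two counts. The next $r$ layers add up the detectors. The remaining layers copy the sum with one unit weight each. All other parameters are zero, and only layer $1$ has biases.

\underline{\emph{Step III: The norm.}} Layer $1$ has at most $2^rq$ weights of magnitude one, and its biases have squared norm at most $\frac52\,2^rq$. Each active node of layers $2,\dots,u$ has three weights of magnitude one. So $\nu_l^2\leq9\cdot2^{r+u}$ for $l\leq u$. Also $\nu_{u+t}^2\leq2^{r-t+1}$ for $t\in[r]$. Consequently,
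\[
\log_2\gamma(\theta_0)^2\leq u(r+u+4)+\frac{r(r+1)}2\leq\frac{(r+2u+1)^2}2\leq\frac{(S-1)^2}2\leq\sH-2 .
\]
Proposition \ref{prop:fail} completes the proof. \qed

\subsection{Proofs of Corollary \ref{cor:parity} and Proposition \ref{prop:fcn}}\label{app:rest}

\begin{proof}[Proof of Corollary \ref{cor:parity}]
Let $k=2^\kappa$. In layer $l$ the relevant paths use $2^{\min(\kappa,L-l+1)}$ taps, and the uniform distribution on $\cI$ uses them equally often. Hence
\[
2\sH=2\sum_{l=1}^L\min(\kappa,L-l+1)=\kappa(2L-\kappa)+\kappa .
\]
Since $\log_2N_k=\sqrt{\kappa(2L-\kappa)}$ and $L\leq\sH\leq L^2$, Theorem \ref{thm:lcnlow} gives the lower bound.

For the upper bounds, copy the relevant bits through the first $L-\kappa$ layers with unit weights. In the last $\kappa$ layers, combine bits by $a\oplus b=\sigma(a-b)+\sigma(b-a)$, keeping each result as a sum of two channels. No biases are needed.

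This network can be realized as a CNN with $\|\theta\|_\cP=\cO(L)$. Lemmas \ref{lem:cover} and \ref{lem:gen} then give $\cO(L^2)$ samples.

As an LCN, with all taps off the relevant paths set to zero, it has $\gamma^2\leq2^{\sH+2\kappa+1}=:G^2$. After balancing, $\Gamma\leq G$. We have $\log G=\cO(L^2)$ and
\[
2\sqrt{\log_2G}=\sqrt{\kappa(2L-\kappa)+5\kappa+2}\leq\log_2N_k+4 .
\]
Apply Proposition \ref{prop:prune} and Lemma \ref{lem:gen}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fcn}]
We use the following case of \cite[Theorem 4.6.1]{ver}. Let an $N\times n$ matrix have independent entries of mean zero and variance one, bounded by $\sqrt2$. Then with probability at least $1-2e^{-t^2}$, its smallest singular value is at least $\sqrt N-c_2(\sqrt n+t)$, where $c_2$ is absolute.

Let $X\in\RR^{n\times d/2}$ have entries $x_{j,2i-1}-x_{j,2i}$, and apply this bound to $\sqrt2X^\top$ with $t=2$. If $n\leq cd$, then with probability at least $0.9$ all $n$ singular values of $X$ are at least $\sqrt d/4$. So $X\mathbf v=(y_1,\dots,y_n)^\top$ has a solution with $\|\mathbf v\|_2\leq4\sqrt{n/d}$.

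The neuron $\sigma\big(\sum_iv_i(x_{2i-1}-x_{2i})\big)$, followed by unit weights, interpolates the data. It has $\gamma=\sqrt2\|\mathbf v\|_2\leq1/2$ when $c$ is small. Proposition \ref{prop:fail} gives the lower bound.

For the upper bound, compute $\zeta$ in layer $1$ and copy it to layer $L-1$. This represents $h^*$ with $\Gamma(\theta^*)=\cO(1)$. The FCN has $p=\cO(d)$ parameters, so Lemmas \ref{lem:cover} and \ref{lem:gen} give $\cO(d\log d)$ samples.
\end{proof}

\end{document}
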